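# A short convergence proof for a Korpelevich-like algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong convergence theorem of Wu, Yao, Liou and Li for variational inequalities with a strongly accretive Lipschitz mapping in a 2-uniformly smooth Banach space. The proof reduces to one contraction estimate. It keeps the original step-size bounds and does not need uniform convexity, weak continuity of the duality mapping or divergence of $\sum\alpha_n$. The parameter $\mu$ of the algorithm is taken in $(0,1]$. This restriction is used in the original proof but omitted from the original statement, and we show that the statement is false if $\mu$ is left unrestricted.

**MSC:** 47H05; 47J25

**Keywords:** Korpelevich-like algorithm; variational inequality; strongly accretive mapping; sunny nonexpansive retraction; contraction

## 1 Introduction

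Let $C$ be a nonempty closed convex subset of a real smooth Banach space $E$ with duality mapping $J$, and let $A:C\to E$. Aoyama, Iiduka and Takahashi [1] studied the following Banach space form of the classical variational inequality:

$$\text{find } x^*\in C \text{ with } \langle Ax^*,J(x-x^*)\rangle\ge 0,\quad \forall x\in C. \tag{1.1}$$

Its solution set is written $S(C,A)$. Building on Korpelevich's extragradient method [2] and its modification by Yao, Marino and Muglia [3], Wu, Yao, Liou and Li [4] proposed the scheme

$$\begin{aligned} y_n&=Q_C[(1-\alpha_n)x_n-\lambda Ax_n],\\ x_{n+1}&=(1-\gamma)x_n+\gamma Q_C[x_n-\lambda Ay_n+\mu(y_n-x_n)],\quad n\ge0,\end{aligned} \tag{1.2}$$

where $Q_C$ is a sunny nonexpansive retraction onto $C$. For strongly accretive Lipschitz $A$, Theorem 3.2 of [4] asserts that $\{x_n\}$ converges strongly to $Q'(0)$, where $Q'$ is a sunny nonexpansive retraction onto $S(C,A)$. The proof there passes through boundedness, asymptotic regularity, convergence of $\{Ax_n\}$, the demiclosedness principle, a weak cluster point argument and a lemma on recursive inequalities.

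For mappings of this kind, $I-tA$ is a strict contraction when $t>0$ is small. In Hilbert spaces this idea is classical; see Lions and Stampacchia [5]. Verma [6] treated two-step projection methods for such mappings, and Saeidi [7] used the contraction property to show that several published algorithms concern problems with only one solution. The closest work we know is that of Soori, O'Regan and Agarwal [8], who shortened the convergence proof of a different Banach space algorithm. They keep the original argument until $\|Ax_n-Ap\|\to0$ has been obtained for a solution $p$, and then conclude from the expansiveness of $A$. Applied to [4], that shortcut would still require the first three steps listed above.

In this paper we apply the contraction estimate directly to the two lines of (1.2), which makes all six steps unnecessary. The term $\alpha_nx_n$ is treated as a vanishing error, in the spirit of Ostrowski's stability theorem [9]. The ingredients are standard, and we prove each of them.

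One correction is needed. The statement in [4] allows $\mu$ to be arbitrarily large, but estimate (3.3) of that paper uses $1-\mu\ge0$. We prove the theorem for $0<\mu\le1$, under hypotheses that are otherwise weaker than those of [4]. Example 3.4 shows that it is false with $\mu$ unrestricted. Example 3.5 shows that it fails for every $\mu>1$ when the smoothness constant is the least one allowed in (2.1) below.

## 2 Preliminaries

Throughout, $E$ is a real 2-uniformly smooth Banach space. For $x\in E$, $Jx$ is the unique functional with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. By a *smoothness constant* of $E$ we mean any $K>0$ such that

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2K^2\|y\|^2,\quad\forall x,y\in E. \tag{2.1}$$

This is the property of $K$ used in [4]; see also [10]. The constant is often defined instead by the inequality $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2K^2\|y\|^2$, which characterizes 2-uniform smoothness [11]. Adding to it the inequality $2\langle x-y,Jx\rangle\le\|x-y\|^2+\|x\|^2$ gives (2.1), so both conventions are covered.

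A mapping $A:C\to E$ is *$\alpha$-strongly accretive* and *$L$-Lipschitz*, where $\alpha,L>0$, if

$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|x-y\|^2,\qquad\|Ax-Ay\|\le L\|x-y\|,\quad\forall x,y\in C.$$

A *sunny nonexpansive retraction* of $E$ onto $C$ is a nonexpansive mapping $Q_C:E\to C$ that fixes each point of $C$ and satisfies $Q_C[Q_Cu+s(u-Q_Cu)]=Q_Cu$ for all $u\in E$ and $s\ge0$.

The next two facts are known. The first appears in [1], and its proof is the usual argument for sunny retractions, due to Bruck and Reich. The second is a case of [12, Lemma 2.8].

**Lemma 2.1** *If $p\in S(C,A)$ and $\lambda>0$, then $Q_C[p-\lambda Ap]=p$.*

*Proof* Put $u=p-\lambda Ap$ and $q=Q_Cu$. For $s>0$, the mapping $Q_C$ sends $q+s(u-q)$ to $q$ and fixes $p$. Hence, by (2.1),

$$\|q-p\|^2\le\|q-p+s(u-q)\|^2\le\|q-p\|^2+2s\langle u-q,J(q-p)\rangle+2K^2s^2\|u-q\|^2.$$

Cancel $\|q-p\|^2$, divide by $2s$ and let $s\to0$. Using (1.1) with $x=q$, we get

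$$0\le\langle u-q,J(q-p)\rangle=-\|q-p\|^2-\lambda\langle Ap,J(q-p)\rangle\le-\|q-p\|^2.$$

Thus $q=p$. □

**Lemma 2.2** *If $A$ is $\alpha$-strongly accretive and $L$-Lipschitz, and $0<t<\frac{\alpha}{K^2L^2}$, then $I-tA$ has a Lipschitz constant less than $1$.*

*Proof* By (2.1), for all $x,y\in C$,

$$\|x-y-t(Ax-Ay)\|^2\le\big[1-2t(\alpha-K^2L^2t)\big]\|x-y\|^2,$$

and the bracket is less than $1$. □

## 3 Main results

We first list the hypotheses, then prove convergence, and finally discuss the restriction on $\mu$.

### 3.1 Assumptions

- (A1) $E$ is a real 2-uniformly smooth Banach space with smoothness constant $K$.
- (A2) $C\subset E$ is nonempty, closed and convex.
- (A3) $A:C\to E$ is $\alpha$-strongly accretive and $L$-Lipschitz, and $S(C,A)\neq\emptyset$.
- (A4) There is a sunny nonexpansive retraction $Q_C$ of $E$ onto $C$.

### 3.2 Restrictions on the parameters

- (P1) $\gamma\in(0,1)$, and both $\lambda$ and $\lambda/\mu$ lie in $\big(0,\frac{\alpha}{K^2L^2}\big)$.
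- (P2) $\alpha_n\in(0,1)$ and $\alpha_n\to0$.
- (P3) $\mu\le1$.

Conditions (A1)–(A4), (P1) and (P2) are all assumed in [4]. That paper also requires $E$ to be uniformly convex, $J$ to be weakly sequentially continuous and $\sum\alpha_n=\infty$. We use none of these three requirements.

**Algorithm 3.1** [4] Starting from any $x_0\in C$, compute for $n\ge0$

$$\begin{cases} y_n=Q_C[(1-\alpha_n)x_n-\lambda Ax_n],\\ z_n=Q_C[x_n-\lambda Ay_n+\mu(y_n-x_n)],\\ x_{n+1}=(1-\gamma)x_n+\gamma z_n.\end{cases} \tag{3.1}$$

All iterates lie in $C$ because $C$ is convex.

**Theorem 3.2** *Assume* (A1)–(A4) *and* (P1)–(P3). *Then $S(C,A)$ consists of a single point $p$, and the sequence $\{x_n\}$ of* (3.1) *converges strongly to $p$. In particular, $x_n\to Q'(0)$, where $Q'$ is the sunny nonexpansive retraction of $E$ onto $S(C,A)$.*

*Proof* Take any $p\in S(C,A)$ and put $d_n=\|x_n-p\|$. By Lemma 2.2, the mappings $I-\lambda A$ and $I-\frac\lambda\mu A$ have a common Lipschitz constant $k\in(0,1)$. Since $p=Q_C[p-\lambda Ap]$ by Lemma 2.1 and $Q_C$ is nonexpansive,

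$$\begin{aligned}\|y_n-p\|&\le\|(I-\lambda A)x_n-(I-\lambda A)p-\alpha_nx_n\|\le kd_n+\alpha_n\|x_n\|,\\ \|z_n-p\|&\le\Big\|(1-\mu)(x_n-p)+\mu\Big[\big(I-\tfrac\lambda\mu A\big)y_n-\big(I-\tfrac\lambda\mu A\big)p\Big]\Big\|\le|1-\mu|\,d_n+\mu k\|y_n-p\|.\end{aligned}$$

Insert these bounds into $d_{n+1}\le(1-\gamma)d_n+\gamma\|z_n-p\|$ and use $\|x_n\|\le d_n+\|p\|$. This gives

$$d_{n+1}\le rd_n+\gamma\mu k\,\alpha_n(d_n+\|p\|),\qquad r=1-\gamma+\gamma\big(|1-\mu|+\mu k^2\big). \tag{3.2}$$

By (P3), $r=1-\gamma\mu(1-k^2)\in(0,1)$. Write $r=1-2\delta$ and fix $\varepsilon>0$. Since $\alpha_n\to0$, there is $N$ such that the last term of the inequality in (3.2) is at most $\delta(d_n+\varepsilon)$ for all $n\ge N$. Then

$$d_{n+1}-\varepsilon\le(1-\delta)(d_n-\varepsilon),\quad n\ge N.$$

Hence $d_n\le\varepsilon+(1-\delta)^{n-N}(d_N-\varepsilon)$ for $n\ge N$, and so $\limsup_n d_n\le\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to p$.

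This holds for every $p\in S(C,A)$, so $S(C,A)=\{p\}$. The only retraction onto $\{p\}$ is the constant mapping, which is sunny and nonexpansive. Therefore $Q'(0)=p$. □

**Remark 3.3** Condition (P3) served only to ensure $r<1$. The same proof therefore covers those $\mu>1$ for which $\mu(1+k^2)<2$.

In the next two examples, $C=E$ is a Euclidean space, $Q_C=J=I$ and $S(C,A)=\{0\}$. We take $x_0\ne0$ and $\alpha_n=1/(n+2)$. Every hypothesis stated in [4] is satisfied.

**Example 3.4** Let $E=\mathbb R$, $A=I$, $\alpha=L=1$, $\lambda=\gamma=\frac12$ and $\mu=8$. Then (P1) holds for every $K\le1$, and so under either convention for the smoothness constant of $\mathbb R$. We have $y_n=(\frac12-\alpha_n)x_n$ and $z_n=-7x_n+\frac{15}2y_n$. Thus

$$x_{n+1}=-\Big(\frac98+\frac{15}4\alpha_n\Big)x_n,$$

and $|x_n|\to\infty$. So Theorem 3.2 of [4] is false without an upper bound on $\mu$.

**Example 3.5** Fix any $\mu>1$, and choose $s,\gamma\in(0,1)$ with $\gamma(\mu+s^2)>2$. Let $E=\mathbb C$, viewed as the Euclidean plane, where (2.1) is an identity with $K^2=\frac12$. Put $Ax=(1-is)x$ and $\lambda=1$. Then $\alpha=1$ and $L^2=1+s^2$, and (P1) holds because

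$$\frac\lambda\mu<\lambda=1<\frac2{1+s^2}=\frac\alpha{K^2L^2}.$$

Here $y_n=(is-\alpha_n)x_n$ and $z_n=(1-\mu)x_n+(\mu-1+is)y_n$. Hence $x_{n+1}=c_nx_n$ with

$$\operatorname{Re}c_n=1-\gamma\big(\mu+s^2+(\mu-1)\alpha_n\big)\le1-\gamma(\mu+s^2)<-1,$$

and again $|x_n|\to\infty$.

Thus, with $K$ as in (2.1), the interval $(0,1]$ is exactly the set of $\mu$ for which convergence holds for all admissible data. Example 3.5 uses the least constant in (2.1), and we make no sharpness claim for the larger constant of [11].

## References

1. Aoyama, K, Iiduka, H, Takahashi, W: Weak convergence of an iterative sequence for accretive operators in Banach spaces. Fixed Point Theory Appl. **2006**, Article ID 35390 (2006)
2. Korpelevich, GM: An extragradient method for finding saddle points and for other problems. Ekon. Mat. Metod. **12**, 747-756 (1976)
3. Yao, Y, Marino, G, Muglia, L: A modified Korpelevich's method convergent to the minimum norm solution of a variational inequality. Optimization. doi:10.1080/02331934.2013.764522
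4. Wu, Z, Yao, Y, Liou, YC, Li, HJ: A Korpelevich-like algorithm for variational inequalities. J. Inequal. Appl. **2013**, Article ID 76 (2013)
5. Lions, JL, Stampacchia, G: Variational inequalities. Commun. Pure Appl. Math. **20**, 493-519 (1967)
6. Verma, RU: General convergence analysis for two-step projection methods and applications to variational problems. Appl. Math. Lett. **18**, 1286-1292 (2005)
7. Saeidi, S: Comments on relaxed $(\gamma,r)$-cocoercive mappings. arXiv:0909.4291 (2009)
8. Soori, E, O'Regan, D, Agarwal, RP: A simple proof for Imnang's algorithms. arXiv:1907.08648 (2019)
9. Ostrowski, AM: The round-off stability of iterations. Z. Angew. Math. Mech. **47**, 77-81 (1967)
10. Xu, HK: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127-1138 (1991)
11. Ball, K, Carlen, EA, Lieb, EH: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115**, 463-482 (1994)
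12. Cai, G, Bu, S: Strong convergence theorems based on a new modified extragradient method for variational inequality problems and fixed point problems in Banach spaces. Comput. Math. Appl. **62**, 2567-2579 (2011)
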